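\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ls}{L_{\mathrm{DRO}}^{\mathrm{split}}}
\newcommand{\Rs}{R_{\mathrm{DRO}}^{\mathrm{split}}}
\newcommand{\phii}{\phi_{\mathrm{indiv}}}
\newcommand{\phic}{\phi_{\mathrm{couple}}}
\newcommand{\Mi}{M_{\mathrm{indiv}}}
\newcommand{\Err}{\mathrm{Err}}

\title{A Short Proof of the Sample Splitting Guarantee for\\
Distributionally Robust Survival Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
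\maketitle

\begin{abstract}
\citet{hu2024} encourage fairness in survival models through distributionally
robust optimization (DRO), splitting the sample to cope with losses that couple
data points. Their main theorem bounds the distance between the resulting DRO
loss and its population counterpart. We give a short, self-contained proof of
this theorem with its stated constants. The only concentration inequality used
is a Chernoff bound for the square root of a sum, which we prove in a few lines.
The proof needs no covering argument, no concentration inequality for convex
functions, and no restriction of the dual variable. It also gives more: the
compactness and Lipschitz assumptions can be dropped, and the failure
probability becomes simply $e^{-\omega}$ for confidence parameter $\omega$.
Finally, our argument accounts for the random sizes of the risk sets, which one
lemma of the original proof overlooks.
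\end{abstract}

\section{Introduction}

A survival model predicts how long it will take for an event, such as a
patient's death, to occur. A model that is accurate on average can still be
inaccurate for a minority group. Distributionally robust optimization (DRO)
guards against this by minimizing a worst-case reweighted loss, which does not
require naming the groups \citep{hashimoto2018,duchi2021}.

Standard DRO theory treats losses that involve one data point at a time. The Cox
model \citep{cox1972} and DeepHit \citep{lee2018} instead compare each point
with its \emph{risk set}, the points observed for at least as long.
\citet{hu2024} therefore split the data in two, evaluating losses on one half
and drawing risk sets from the other. Their main theorem is a finite-sample
bound on the difference between this split DRO loss and a population version of
it. Their proof uses seven lemmas, a cover of the input space, a cover of the
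range of the dual variable, and results of \citet{duchi2021} that include a
concentration inequality for convex Lipschitz functions.

Our contribution is a simpler proof, based on two observations. First, changing
the distribution of the loss moves the DRO objective by at most a multiple of
the $L^1$ distance between the \emph{square roots} of the two tail functions,
whatever the value of the dual variable. Second, changing the loss itself moves
the objective by at most a multiple of the $L^2$ distance between the two
losses. Both bounds are integrals, so their moments can be estimated one point
at a time and no supremum has to be controlled. At each point, we only need to
know how the square root of a sum of independent bounded variables concentrates.

The one delicate issue is that risk sets at late times are small, so that their
sizes are relatively noisy. This noise is missing from the original proof
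(Appendix~\ref{sec:example}). It is harmless because a point is unlikely to have
a late observed time, and the $L^2$ distance weights points by their
probability.

\paragraph{Related work on finite-sample guarantees for DRO}
The closest work is that of \citet{hu2024}, whose proof is the only one of their
theorem that we know of. We keep their idea of passing through the population
objective of the split loss, and their use of the triangle inequality in $L^2$.
They go on to bound the $L^2$ distance by a supremum over inputs, which we do
not. For the remaining terms they follow \citet{duchi2021}, who restrict and
discretize the dual variable and treat fluctuation and bias separately. Other
robust formulations of survival analysis are given by \citet{jin2025} and
\citet{kim2026}.

The concentration of square roots that we rely on is classical. For binomial
variables it is due to \citet{okamoto1959}, and we derive it by the usual method
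of \citet{chernoff1952}. Analyzing an empirical risk measure through the
distribution function of the loss is also well established (e.g.,
\citealt{zahle2013,prashanth2019}). For the zero-one loss, \citet{aigner2026}
exploit the fact that DRO amplifies errors most for rare events, whose
probabilities are also estimated most precisely. Our comparison of tail
functions captures the same cancellation for bounded losses.

\paragraph{Outline}
Section~\ref{sec:background} fixes notation. Section~\ref{sec:guarantees} states
the theorem, the stronger bound that we derive it from, and two corollaries.
Section~\ref{sec:discussion} discusses the assumptions. The complete proof is in
Appendix~\ref{sec:proof}, and Appendix~\ref{sec:example} gives an example on the
role of the risk set sizes.

\section{Background}\label{sec:background}

We describe the data in Section~\ref{sec:setup} and the split DRO loss in
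Section~\ref{sec:split}. We write $[s]_+\triangleq\max\{s,0\}$, and all
functions are taken to be measurable. The model parameter $\theta$ is fixed
throughout, as it is in the theorem, so we suppress it.

\subsection{Survival Analysis Setup}\label{sec:setup}

The training points $Z_i=(X_i,Y_i,\Delta_i)$, $i=1,\dots,n$, are i.i.d.\ with
distribution $\PP$. Here $X_i\in\mathcal{X}$ is an input, $Y_i$ is the smaller
of a survival time and a censoring time, and $\Delta_i\in\{0,1\}$ equals $1$
when the event is observed. A generic point is written $z=(x,y,\delta)$.

We use $\Pr$ and $\EE$ for probability and expectation over the training data.
For a function $g$ of $z$ and a random variable $V$, we distinguish the norms
\[
\|g\|_{\PP}\triangleq\Big(\int g(z)^2\dd\PP(z)\Big)^{1/2}
\qquad\text{and}\qquad
\|V\|_q\triangleq\big(\EE|V|^q\big)^{1/q}.
\]

\subsection{DRO With Sample Splitting}\label{sec:split}

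Partition $\{1,\dots,n\}$, independently of the data, into sets $\cD_1$ and
$\cD_2$ of sizes $n_1,n_2\ge1$. By conditioning, we may regard the partition as
fixed. A survival model specifies which points are \emph{adjacent} to $z$, and a
loss $L^*(z,\mathcal{C})$ for $z$ relative to a collection $\mathcal{C}$ of
points. Define
\[
L(z)\triangleq L^*\big(z,(Z_j: j\in\cD_2,\ Z_j\text{ adjacent to }z)\big)
\qquad\text{and}\qquad
R(z)\triangleq\EE L(z).
\]
These are the functions $L_{\mathrm{indiv}}$ and $R_{\mathrm{indiv}}$ of
\citet{hu2024}. For a subpopulation threshold $\alpha\in(0,1)$, let
$C_\alpha\triangleq\sqrt{2(1/\alpha-1)^2+1}>1$. The split DRO objective and its
population version are functions of a dual variable $\eta\in\RR$:
\[
\Ls(\eta)\triangleq
C_\alpha\sqrt{\frac1{n_1}\sum_{i\in\cD_1}[L(Z_i)-\eta]_+^2}+\eta,
\qquad
\Rs(\eta)\triangleq C_\alpha\big\|[R-\eta]_+\big\|_{\PP}+\eta.
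\]

\section{Theoretical Guarantees}\label{sec:guarantees}

The assumptions of \citet[Section 3.3]{hu2024} are as follows. We abbreviate
their $M_{\text{couple-min}}$, $M_{\text{couple-max}}$, and
$\phi_{\text{transform}}$ to $a$, $b$, and $\phi$.
\begin{itemize}
\item \textbf{A1 (inputs).} The set $\mathcal{X}\subseteq\RR^d$ is compact, with
Euclidean covering numbers $\mathbb{N}(\varepsilon,\mathcal{X})$.
\item \textbf{A2 (times).} All times lie on a grid $t_1<\dots<t_m$ with $m\ge2$,
and $\PP(Y=t_\ell)\ge\zeta>0$ for every $\ell$.
\item \textbf{A3 (adjacency).} A point $(x',y',\delta')$ is adjacent to
$(x,y,\delta)$ exactly when $\delta=1$ and $y'\ge y$.
\item \textbf{A4 (loss).} We have
$L^*(z,\mathcal{C})=\phii(z)+\delta\,\phi\big(\sum_{z'\in\mathcal{C}}\phic(z,z')\big)$,
where:
\begin{itemize}
\item[(a)] $0\le\phii\le\Mi<\infty$ and $0<a\le\phic\le b<\infty$;
\item[(b)] $\phi(s)=s$ (the \emph{identity case}) or $\phi(s)=\log(1+s)$ (the
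\emph{log case});
\item[(c)] $L^*((x,y,\delta),\mathcal{C})$ is $\mathcal{L}$-Lipschitz in $x$.
\end{itemize}
\end{itemize}
Set $M\triangleq\Mi+\phi(n_2b)$, so that $0\le L\le M$, and set
$K\triangleq\max\{2,\frac{C_\alpha}{C_\alpha-1}\}$.

\begin{theorem}[\citealp{hu2024}]\label{thm:main}
Assume A1--A4, let $n_1=n_2=n/2$, and let $\omega>0$. Define
\[
M'\triangleq(b-a)\sqrt{\frac{\omega n}{2\zeta}}\ \ \text{in the identity case},
\qquad
M'\triangleq\frac{4(b-a)}{\zeta a}\sqrt{\frac{\omega}{n}}\ \ \text{in the log case}.
\]
With probability at least
\begin{equation}\label{eq:prob}
1-2\bigg[\frac{M}{(C_\alpha-1)\big[2\sqrt{\omega/n}\,KM+(2\mathcal{L}+1)M'\big]}
+\mathbb{N}(M',\mathcal{X})\bigg]e^{-\omega}-me^{-n\zeta/16},
\end{equation}
we have
\begin{equation}\label{eq:bound}
\Big|\inf_{\eta\in\RR}\Ls(\eta)-\inf_{\eta\in\RR}\Rs(\eta)\Big|
\le10C_\alpha^2\bigg[\sqrt{\frac2n}\,K\big(\sqrt{2\omega}+1\big)M
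+(2\mathcal{L}+1)M'\bigg].
\end{equation}
\end{theorem}

We obtain Theorem~\ref{thm:main} from a stronger statement about
\[
\Err\triangleq\sup_{\eta\in\RR}\big|\Ls(\eta)-\Rs(\eta)\big|,
\]
which dominates the left-hand side of~\eqref{eq:bound}. Let
$\Lambda\triangleq0$ in the identity case and
$\Lambda\triangleq(b-a)/(\zeta a)$ in the log case.

\begin{proposition}\label{prop:general}
Assume A2, A3, A4(a), and A4(b). For all $n_1,n_2\ge1$ and every even integer
$q\ge2$,
\begin{equation}\label{eq:moment}
\|\Err\|_q\le C_\alpha\sqrt q\,
\bigg(\frac{2M}{\sqrt{n_1}}+\frac{12M+4\Lambda}{\sqrt{n_2}}\bigg).
\end{equation}
In particular, if $n_1=n_2=n/2$ and $\omega\ge1/2$, then with probability at
least $1-e^{-\omega}$,
\begin{equation}\label{eq:tail}
\Err\le C_\alpha(70M+20\Lambda)\sqrt{\omega/n}.
\end{equation}
\end{proposition}

Both results are proved in Appendix~\ref{sec:proof}. Since no covering number
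appears in Proposition~\ref{prop:general}, applying it to a particular model
requires no condition on $n$ or $d$.

\begin{corollary}[Cox models]
Assume A2, and consider a Cox model whose log partial hazard $f$ satisfies
$|f|\le B$. If $n_1=n_2=n/2$ and $\omega\ge1/2$, then with probability at least
$1-e^{-\omega}$,
\[
\Err\le C_\alpha\bigg[70\log\Big(1+\frac{e^{2B}n}{2}\Big)
+\frac{20(e^{4B}-1)}{\zeta}\bigg]\sqrt{\frac\omega n}.
\]
\end{corollary}
\begin{proof}
The Cox loss is the log case with $\phii=0$ and $\phic(z,z')=e^{f(x')-f(x)}$.
Use~\eqref{eq:tail} with $\Mi=0$, $a=e^{-2B}$, and $b=e^{2B}$.
\end{proof}

\begin{corollary}[Cross-fitting]
In the setting of~\eqref{eq:tail}, average $\inf_\eta\Ls(\eta)$ with the same
quantity computed after exchanging $\cD_1$ and $\cD_2$. With probability at
least $1-2e^{-\omega}$, this average is within
$C_\alpha(70M+20\Lambda)\sqrt{\omega/n}$ of $\inf_\eta\Rs(\eta)$.
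\end{corollary}
\begin{proof}
The two folds have the same function $R$. Apply~\eqref{eq:tail} to each.
\end{proof}

\section{Discussion}\label{sec:discussion}

The split DRO guarantee follows from a scalar Chernoff bound once both sources
of error are written as integrals. We end with an extension and a limitation.

\paragraph{Continuous time}
Assumption A2 is used only in displays~\eqref{eq:riemann} and~\eqref{eq:slope}
of the proof. The inequality between the outer terms of~\eqref{eq:riemann} holds
for any distribution of $Y$, because $p(y)\triangleq\PP(Y\ge y)$ always
satisfies $\PP(p(Y)\le v)\le v$. In the log case, that inequality alone bounds
the left-hand side of~\eqref{eq:slope} by $4(b/a)M/n_2$. Hence
Proposition~\ref{prop:general} holds without A2 if we take $\Lambda=(b/a-1)M$ in
the log case.

\paragraph{Learned parameters}
Like Theorem~\ref{thm:main}, Proposition~\ref{prop:general} concerns a fixed
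$\theta$. A guarantee for a parameter learned from the same data would require a
further argument, such as a bound that is uniform over the model class.

\appendix
\numberwithin{equation}{section}

\section{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:general}}
\label{sec:proof}

Fix an even integer $q\ge2$. We use three lemmas, which are proved in the
subsections below. The first is deterministic, and its right-hand side does not
depend on $\eta$.

\begin{lemma}[Comparing tail functions]\label{lem:tails}
Let $U_1,U_2$ be random variables with values in $[0,M]$, and let
$G_k(t)\triangleq\Pr(U_k>t)$. For every $\eta\in\RR$,
\[
\Big|\,\big\|[U_1-\eta]_+\big\|_2-\big\|[U_2-\eta]_+\big\|_2\Big|
\le2\int_0^M\Big|\sqrt{G_1(t)}-\sqrt{G_2(t)}\Big|\dd t.
\]
\end{lemma}

The second is our only concentration inequality.

\begin{lemma}[Square roots of sums; cf.\ \citealp{okamoto1959}]\label{lem:sqrt}
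Let $S$ be a finite sum of independent random variables with values in $[0,c]$,
and let $\mu\triangleq\EE S$. Then
\[
\Pr\big(|\sqrt S-\sqrt\mu|>t\big)\le2e^{-t^2/c}\quad\text{for }t\ge0,
\qquad\text{and}\qquad
\big\|\sqrt S-\sqrt\mu\big\|_q\le\sqrt{qc}.
\]
\end{lemma}

The third applies it to the risk sets.

\begin{lemma}[Error from the risk sets]\label{lem:risk}
Under the assumptions of Proposition~\ref{prop:general},
\[
\big\|\,\|L-R\|_{\PP}\big\|_q\le(12M+4\Lambda)\sqrt{q/n_2}.
\]
\end{lemma}

We also use Minkowski's integral inequality:
$\|\int V_s\dd\nu(s)\|_r\le\int\|V_s\|_r\dd\nu(s)$ for nonnegative random
variables $V_s$, a finite measure $\nu$, and $r\ge1$.

\paragraph{Proof of Proposition~\ref{prop:general}}
Condition on the data in $\cD_2$, which fixes the function $L$. Its population
and empirical tail functions are
\[
G(t)\triangleq\PP\{z:L(z)>t\},
\qquad
\widehat G(t)\triangleq\frac1{n_1}\sum_{i\in\cD_1}\one\{L(Z_i)>t\}.
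\]
Compare both objectives with $C_\alpha\|[L-\eta]_+\|_{\PP}+\eta$. For $\Ls$ use
Lemma~\ref{lem:tails}, and for $\Rs$ use the triangle inequality together with
$|[L-\eta]_+-[R-\eta]_+|\le|L-R|$. This gives
\begin{equation}\label{eq:decomp}
\frac{\Err}{C_\alpha}
\le2\int_0^M\Big|\sqrt{\widehat G(t)}-\sqrt{G(t)}\Big|\dd t+\|L-R\|_{\PP}.
\end{equation}
Conditionally, $n_1\widehat G(t)$ is binomial with mean $n_1G(t)$. By
Lemma~\ref{lem:sqrt}, the integrand in~\eqref{eq:decomp} has $q$-norm at most
$\sqrt{q/n_1}$, conditionally and hence also unconditionally. By Minkowski's
inequality, the first term has $q$-norm at most $2M\sqrt{q/n_1}$.
Lemma~\ref{lem:risk} bounds the second term, and~\eqref{eq:moment} follows.

For~\eqref{eq:tail}, take $q=2\lceil\omega\rceil\le4\omega$. By Markov's
inequality, outside an event of probability at most $e^{-q/2}\le e^{-\omega}$,
\[
\Err\le\sqrt e\,\|\Err\|_q\le C_\alpha(14M+4\Lambda)\sqrt{8e\omega/n}.
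\]
It remains to note that $\sqrt{8e}<5$.\hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{thm:main}}
Since $\mathbb{N}(M',\mathcal{X})\ge1$, expression~\eqref{eq:prob} is at most
$1-2e^{-\omega}$. This is negative for $\omega<1/2$, so we may assume
$\omega\ge1/2$ and apply~\eqref{eq:tail}. In both cases
$4\Lambda\sqrt{\omega/n}\le M'$, so with probability at least $1-e^{-\omega}$,
\[
\Err\le C_\alpha\big(70M\sqrt{\omega/n}+5M'\big).
\]
Because $C_\alpha K\ge C_\alpha^2/(C_\alpha-1)\ge4$ and $C_\alpha>1$, the
right-hand side of~\eqref{eq:bound} is at least
$C_\alpha(80M\sqrt{\omega/n}+10M')$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:tails}}

Let $A_k\triangleq\|[U_k-\eta]_+\|_2$. Fubini's theorem and Markov's inequality
give, respectively,
\[
A_k^2=2\int_{\RR}[t-\eta]_+G_k(t)\dd t
\qquad\text{and}\qquad
[t-\eta]_+\sqrt{G_k(t)}\le A_k.
\]
Factoring $G_1-G_2$ as a difference of squares, we obtain
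\begin{align*}
|A_1^2-A_2^2|
&\le2\int_{\RR}[t-\eta]_+\big(\sqrt{G_1}+\sqrt{G_2}\big)
   \big|\sqrt{G_1}-\sqrt{G_2}\big|\dd t\\
&\le2(A_1+A_2)\int_{\RR}\big|\sqrt{G_1}-\sqrt{G_2}\big|\dd t.
\end{align*}
The last integrand vanishes outside $[0,M]$. Divide by $A_1+A_2$; if this is
zero, the claim is trivial.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:sqrt}}

By scaling, assume $c=1$. Assume also $\mu>0$, since otherwise $S=0$ almost
surely. For $\lambda\in\RR$ and $\xi\in[0,1]$, convexity gives
$e^{\lambda\xi}\le1+(e^\lambda-1)\xi$, so by independence
$\EE e^{\lambda S}\le\exp(\mu(e^\lambda-1))$. Given $r>0$, choose
$\lambda=\log(r/\sqrt\mu)$. Then $\lambda\ge1-\sqrt\mu/r$, and
\[
\EE e^{\lambda(S-r^2)}\le\exp\big(r\sqrt\mu-\mu-\lambda r^2\big)
\le e^{-(r-\sqrt\mu)^2}.
\]
Markov's inequality with $r=\sqrt\mu\pm t$ shows that each of the events
$\{\sqrt S>\sqrt\mu+t\}$ and $\{\sqrt S<\sqrt\mu-t\}$ has probability at most
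$e^{-t^2}$ (the latter is empty if $t\ge\sqrt\mu$). Finally, with $k=q/2$,
\[
\EE|\sqrt S-\sqrt\mu|^q\le\int_0^\infty kv^{k-1}\cdot2e^{-v}\dd v
=2\cdot k!\le(2k)^k=q^{q/2}.\tag*{$\blacksquare$}
\]

\subsection{Proof of Lemma~\ref{lem:risk}}

\paragraph{A single point}
If $\delta=0$, then $L(z)=R(z)$. So fix $z=(x,y,1)$, let
$p=p(y)\triangleq\PP(Y\ge y)$, and define
\[
N\triangleq\sum_{j\in\cD_2}\one\{Y_j\ge y\},
\qquad
S\triangleq\sum_{j\in\cD_2}\one\{Y_j\ge y\}\,\phic(z,Z_j),
\qquad
\mu\triangleq\EE S.
\]
Then $L(z)-R(z)=V-\EE V$, where $V\triangleq\phi(S)-\phi(\mu)\in[-M,M]$.

When $N\ge n_2p/4$, both $S$ and $\mu$ lie in the interval $[an_2p/4,\,n_2b]$.
Since $\phi$ is increasing and concave with $\phi(0)=0$, we have
$s\phi'(s)\le\phi(s)\le M$ on this interval. There, the derivative of $\phi(s)$
with respect to $\sqrt s$ is therefore
$2\sqrt s\,\phi'(s)\le2\sqrt{M\phi'(an_2p/4)}$. By the mean value theorem,
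\[
|V|\le2\sqrt{M\phi'(an_2p/4)}\;\big|\sqrt S-\sqrt\mu\big|+M\,\one\{N<n_2p/4\}.
\]
Lemma~\ref{lem:sqrt} gives $\|\sqrt S-\sqrt\mu\|_q\le\sqrt{qb}$. Applied to $N$
with $t=\sqrt{n_2p}/2$, it also gives $\Pr(N<n_2p/4)\le2e^{-n_2p/4}$. Since
$\|V-\EE V\|_q\le2\|V\|_q$ and $2^{1/q}\le\sqrt2$,
\begin{equation}\label{eq:point}
\|L(z)-R(z)\|_q\le4\sqrt{qMb\,\phi'(an_2p/4)}+2\sqrt2\,Me^{-n_2p/(4q)}.
\end{equation}

\paragraph{Averaging over points}
Let $p_\ell\triangleq p(t_\ell)$ and $p_{m+1}\triangleq0$. The average of a
nonincreasing function $h$ of $p$ is a lower Riemann sum:
\begin{equation}\label{eq:riemann}
\int h(p)\dd\PP=\sum_{\ell=1}^m(p_\ell-p_{\ell+1})h(p_\ell)\le\int_0^1h(v)\dd v.
\end{equation}
In particular, $\int e^{-n_2p/(2q)}\dd\PP\le2q/n_2$. We also have
\begin{equation}\label{eq:slope}
\int b\,\phi'(an_2p/4)\dd\PP\le\frac{4(M+\Lambda)}{n_2}.
\end{equation}
Indeed, in the identity case the left-hand side is $b\le M/n_2$. In the log
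case, write $b=a+(b-a)$. By~\eqref{eq:riemann}, the first part contributes at
most $4\phi(an_2/4)/n_2\le4M/n_2$. The second contributes at most
$4\Lambda/n_2$, because $\phi'(s)\le1/s$ and $p\ge\zeta$.

Now apply Minkowski's inequality with $r=q/2$, and then take the
$\|\cdot\|_{\PP}$ norm of each term in~\eqref{eq:point}:
\[
\big\|\,\|L-R\|_{\PP}\big\|_q
\le\Big(\int\|L(z)-R(z)\|_q^2\dd\PP(z)\Big)^{1/2}
\le\Big(8\sqrt{M(M+\Lambda)}+4M\Big)\sqrt{\frac q{n_2}}.
\]
The lemma follows from $\sqrt{M(M+\Lambda)}\le M+\Lambda/2$.\hfill$\blacksquare$

\section{Why the Sizes of the Risk Sets Matter}\label{sec:example}

This appendix is not needed for the proof. It shows that two auxiliary
statements in Appendix~C of \citet{hu2024} fail as written, although
Theorem~\ref{thm:main} is true.

Let $\mathcal{X}$ be a single point, and let $(Y,\Delta)$ equal $(t_1,0)$ or
$(t_2,1)$ with probability $\zeta=1/2$ each. Take the identity case with
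$\phii=0$ and $\phic=1$. Assumptions A1--A4 hold with $\Mi=\mathcal{L}=0$,
$a=1$, and $b=1+\varepsilon$ for any $\varepsilon>0$. Fix $n_2=101$, and let $N$
count the uncensored points in $\cD_2$. Then
\[
L(z)=\delta N,\qquad R(z)=\delta n_2/2,\qquad
|N-n_2/2|\ge1/2\ \text{ always}.
\]

\paragraph{The pointwise bound}
The last lemma of that appendix asserts that, provided every time is observed
often enough in $\cD_2$, we have $|L(z)-R(z)|<(b-a)\sqrt{\omega n_2/\zeta}$ with
probability at least $1-2e^{-\omega}$. For $\delta=1$, $\omega=1$, and
$\varepsilon=0.01$, this inequality never holds in our example. The reason is
that $b-a$ measures the spread of the terms in the sum but not the variation in
their number.

\paragraph{Unequal splits}
That appendix also states a version of Theorem~\ref{thm:main} for arbitrary
$n_1$ and $n_2$. It is obtained by replacing $n$ with $2n_2$ in $M'$ and in
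$e^{-n\zeta/16}$, and with $2n_1$ elsewhere in~\eqref{eq:prob}
and~\eqref{eq:bound}. In our example, take $\alpha=1/2$, $\omega=\log n_1$, and
$\varepsilon=1/n_1$, and let $n_1\to\infty$. The claimed bound tends to $0$, and
the claimed probability tends to $1-2e^{-101/16}>0.99$.

However, $C_\alpha=\sqrt3$. If a loss equals $v\ge0$ with probability
$\pi\ge1/3$ and is $0$ otherwise, then its DRO objective is at least
$\sqrt{3\pi}(v-\eta)+\eta\ge v$ for $\eta\le v$, and equals $\eta$ for
$\eta\ge v$. Its infimum is thus $v$. So whenever at least a third of $\cD_1$ is
uncensored, which has probability tending to $1$, the two infima differ by
$|N-n_2/2|\ge1/2$.

The version for unequal splits does hold when $n_2\ge n_1$. In that
case~\eqref{eq:moment} gives
$\|\Err\|_q\le C_\alpha\sqrt q\,(14M/\sqrt{n_1}+4\Lambda/\sqrt{n_2})$, and our
derivations of~\eqref{eq:tail} and Theorem~\ref{thm:main} go through with $2n_1$
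in place of $n$ in the terms involving $M$, and $2n_2$ in those involving
$\Lambda$ or $M'$. For arbitrary splits, bound~\eqref{eq:moment} is a valid
replacement.

\end{document}
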